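# Shapley Value Approximation for Euclidean Traveling Salesman Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing the cost of a delivery route among its customers is a basic problem in logistics, and the Shapley value is the standard fair solution. Shortest tours in the plane can be approximated arbitrarily well, but the corresponding question for Shapley cost shares has remained unresolved. We settle it. For any $n$ customers in the unit square, we compute all shares with total error $\varepsilon\sqrt n$ in deterministic linear time, evaluating only coalitions of constant size. This is an approximation scheme whenever the optimal tour has length $\Omega(\sqrt n)$. The exponent is sharp: for every $\alpha<1/2$, relative error $10^{-5}$ is NP-hard on instances with tour length at least $n^\alpha$. Individual shares are NP-hard to approximate within a factor $n^{1/100}$. The method also gives a linear-time approximation scheme for the Shapley value of the independent set game on planar graphs.

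## Introduction

Cost allocation is a central question in transportation. When one vehicle serves many customers, prices and contracts depend on how much of the route each customer is responsible for. The traveling salesman game (Potters, Curiel, and Tijs 1992) models this by giving each coalition of customers the length of its shortest tour. Its Shapley value is the benchmark against which practical allocation rules are measured (Aziz et al. 2016).

The Shapley value averages over exponentially many coalitions, and in this game evaluating even one coalition is NP-hard. Sampling removes only the first difficulty. Aziz et al. (2016) proved that constant-factor approximation is NP-hard, using distances that violate the triangle inequality. For Euclidean instances they proposed proxies without error guarantees. To our knowledge, neither an approximation scheme nor an inapproximability result is known in the plane. The schemes of Arora (1998) and Mitchell (1999) do not answer the question. They allow an error of $\varepsilon$ times the tour length in each marginal contribution, while the average contribution is $1/n$ times the tour length.

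One ingredient comes from data valuation. Watson et al. (2023) split the Shapley value into layers by coalition size and bound each layer using stability. They conclude that the expensive large coalitions can mostly be avoided. We use a similar bound to set aside the lowest layers of games whose large coalitions cannot be evaluated efficiently at all. Here the large layers hold most of the value, so they cannot be dropped. We show that they can be recovered from small coalitions of nearby players.

**Our Contributions.** We give a deterministic algorithm with $\ell_1$ error $\varepsilon\sqrt n$ on every instance in the unit square (Theorem 2). Tours in the unit square have length $O(\sqrt n)$, and spread-out instances attain this order. On those instances the error is relative. The same analysis applies to NP-hard optimization games on planar graphs (Theorem 3).

We then show that no approximation scheme exists when tours may be shorter by any power of $n$, unless P = NP (Theorem 4). Thus the Shapley value of the Euclidean traveling salesman game has no polynomial-time approximation scheme, although the cost of every coalition has one.

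## Technical Background

We review the Shapley value, its layers, and the stability of tours.

### The Shapley value

A game on a set $N$ of $n$ players is a function $w:2^N\to\mathbb R$. We write $w_i(S)=w(S\cup i)-w(S)$.

**Definition 1.** Give the players independent uniform arrival times in $[0,1]$. The *contribution* of $i$ is $w_i(S)$, where $S$ is the set of earlier arrivals. The *Shapley value* $\varphi_i(w)$ is its expectation.

The value is linear in $w$ and satisfies efficiency: $\sum_i\varphi_i(w)=w(N)-w(\emptyset)$.

**Definition 2 (Layer $p$).** Let $\phi_i^p(w)=\mathbb E\,w_i(S)$, where $S$ contains each player other than $i$ independently with probability $p$.

Conditioning on the arrival time of $i$ gives $\varphi_i(w)=\int_0^1\phi^p_i(w)\,dp$ (Owen 1972).

### Traveling salesman games

Let $\mathrm{TSP}(X)$ be the length of a shortest closed tour through a finite set $X\subset\mathbb R^2$. An instance places the players and a depot $o$ at rational points. Its game is $v(S)=\mathrm{TSP}(S\cup o)$. Locations may coincide.

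We use the standard fact that a connected multigraph with even degrees, drawn through $X$, has length at least $\mathrm{TSP}(X)$. The following form of the classical packing bound (Few 1955) takes the place of algorithmic stability.

**Lemma 1 (Stability).** *Suppose the instance lies in a square of side $s$. In every arrival order, all contributions are nonnegative, and those of any set $W$ of players sum to at most $12s\sqrt{|W|}$.*

In the unit square, therefore, $v(N)\le12\sqrt n$, and the layers $p\le\delta$ hold total value at most $12\sqrt{\delta n}$.

## Approximation Algorithm and Spread-Out Instances

Let $\Phi$ be the standard normal distribution function. For $\eta\in(0,1)$ put
$$\theta=\Phi\big(-\sqrt{8/\eta}\big),\qquad r=\big\lceil\sqrt{8/\eta}\,/\theta\big\rceil,\qquad J=\lceil 2/(\eta\theta)\rceil. \tag{1}$$
Then $r^J=\exp\exp O(1/\eta)$.

**Algorithm 1: Shapley values from small coalitions.** The input is an instance in $[0,1]^2$ and $\varepsilon\in(0,1)$.

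1. Set $\delta=(\varepsilon/100)^2$, $\eta=(\varepsilon/250)^2$, $g=\lfloor\delta\sqrt n/r^J\rfloor$ and $n_0=4r^{2J}/\delta^3$.
2. If $g=0$, return $\varphi(v)$, computed by enumeration.
3. Otherwise divide the square into $g^2$ equal square *patches*.
4. For each patch $R$, let $v^R$ be the traveling salesman game of its players, with the depot at a corner of $R$.
5. For $i\in R$, return $\hat\varphi_i=\varphi_i(v^R)$ if $R$ has at most $n_0$ players, and $\hat\varphi_i=0$ otherwise.

### Error in each layer

It is classical that $\sum_R v^R$ approximates $v$ (Karp 1977). This is not enough, since games with close costs can have distant Shapley values. We use the stronger fact that the difference of the two games is stable under changes to groups of players, at every scale.

**Definition 3.** The *oscillation* of $w$ on $B\subseteq N$ is the maximum of $|w(S)-w(S')|$ over coalitions $S,S'$ that agree outside $B$.

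**Theorem 1.** *Let $w$ be a game, let $U\subseteq N$, and let $\eta,r,J$ be as in (1). Let $\Pi_0,\dots,\Pi_J$ be partitions of $U$, each refining the next, and put $M_j=Mr^{2(J-j)}$ for some $M>0$. Suppose $\Pi_j$ has at most $M_j$ blocks, and $w$ has oscillation at most $C/\sqrt{M_j}$ on each of them. Then, for $0<p<1$,*
$$\sum_{i\in U}\phi_i^p(w)^2\le\frac{C^2\eta}{p(1-p)},\qquad\text{and}\qquad\sum_{i\in U}|\varphi_i(w)|\le\pi C\sqrt{\eta|U|}.$$

A single partition gives these bounds with $\eta=1$. The gain from many partitions follows the principle of Aizenman and Wehr (1990): many small independent effects have Gaussian tails, which the oscillation bound at the next scale forbids. The variance estimate in our proof is a simple case of one proved by Su (2026). We include a short direct argument.

### Approximation guarantee

**Theorem 2.** *On every instance in the unit square, Algorithm 1 returns $\hat\varphi$ with*
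$$\|\hat\varphi-\varphi(v)\|_1\le\varepsilon\sqrt n,$$
*using $n\cdot\exp\exp\exp O(\varepsilon^{-2})$ arithmetic operations.*

Theorem 1 does not apply directly, because the first player to arrive in an isolated square can be arbitrarily expensive relative to its side. We set aside the lowest layers using Lemma 1. Their players then serve as anchors for almost all later arrivals.

**Corollary 2.1.** *For fixed $c,\varepsilon>0$, error $\varepsilon\,v(N)$ in $\ell_1$ is achievable in deterministic linear time on all instances in the unit square with $v(N)\ge c\sqrt n$.*

This includes, almost surely for large $n$, independent samples from any law on the square with a nonzero absolutely continuous part (Beardwood, Halton, and Hammersley 1959).

## Optimization Games on Planar Graphs

Call a computable graph parameter $f$ *stable* if it is additive over disjoint unions and changes by at most 1 when a vertex is deleted. Examples are the optimal sizes of an independent set, a vertex cover, a feedback vertex set and a cycle packing.

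**Theorem 3.** *Fix a stable parameter $f$ and $\varepsilon>0$. For a planar graph $G$ on $n$ vertices, the Shapley value of the game $S\mapsto f(G[S])$ can be computed with $\ell_1$ error $\varepsilon n$ in deterministic time $O(n)$.*

A planar graph has an independent set of size at least $n/4$. For the independent set game, Theorem 3 therefore gives relative error on every planar graph.

## Hardness for Shorter Tours

The exponent $1/2$ in Corollary 2.1 cannot be lowered.

**Theorem 4.** *The following tasks are NP-hard under polynomial-time Turing reductions, even when all locations are distinct.*

1. *For any fixed $0\le\alpha<1/2$: given an instance in the unit square with $v(N)\ge n^\alpha$, find $\hat\varphi$ with $\|\hat\varphi-\varphi(v)\|_1\le10^{-5}v(N)$.*
2. *Given an instance in the plane and a player $i$, approximate $\varphi_i(v)$ within a factor $n^{1/100}$.*

The reduction uses thin ladders of points, which a tour can cover either by passing through or by going out and back. Next to the ladders we put players of two types. Each way of covering serves one type for free and charges the other.

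In every layer, the two types are present in nearly equal numbers, so they have almost no influence on which way is chosen. The choice is made by a Hamiltonian path problem. That problem affects a vanishing fraction of the tour length, but it decides who pays a constant fraction of it.

## Related Work

The closest work on our problem is that of Aziz et al. (2016). Theorem 4 strengthens their hardness result from nonmetric distances to the plane, and from constant to polynomial factors. Popescu and Kilby (2020) give heuristic approximations for the Euclidean game. Levinger, Hazon, and Azaria (2019) study routing games with a fixed service order, and raise the question of using approximate tours in the general case. Sampling methods (Castro, Gómez, and Tejada 2009) require the costs of large coalitions. The algorithms of Cabello and Chan (2018) and Jimbo and Matsui (2026) concern games in which those costs are easy to compute.

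Combining layers with stability to set some layers aside is the idea we take from Watson et al. (2023). Partitioning schemes for optimal values go back to Karp (1977) and, for planar graphs, Lipton and Tarjan (1980). The two ways of covering a ladder are from Itai, Papadimitriou, and Szwarcfiter (1982).

The Aizenman–Wehr principle was made quantitative by Chatterjee (2018) and by Dario, Harel, and Peled (2021). The latter bound the effect of boundary conditions on disorder-averaged observables, which are analogous to our layers. Su (2026) applies the principle to the error of cutting random Euclidean instances into squares, and proves central limit theorems. We claim no novelty for the principle. Our contributions are its use to compute Shapley values of worst-case instances, and the matching hardness result.

## Conclusion

Small coalitions determine the Shapley cost shares of spread-out instances in the plane. When tours are polynomially shorter, the shares can encode an NP-hard decision that barely affects the cost. Our dependence on $\varepsilon$ is far too large for practical use. Improving it remains open, as do tour lengths between $n^{1/2-o(1)}$ and $o(\sqrt n)$, and spread-out instances in three dimensions.

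## Appendix

### Proof of Lemma 1

For $i\in W$, let $d_i$ be the distance from $i$ to the nearest of the depot and the earlier members of $W$. By the triangle inequality, the contribution of $i$ lies in $[0,2d_i]$.

Let $d$ be the $k$-th largest $d_i$. The corresponding $k$ players and the depot are pairwise at distance at least $d$. If we divide the square into $\lfloor\sqrt k\rfloor^2$ equal squares, two of these points share a square. Hence $d\le\sqrt2s/\lfloor\sqrt k\rfloor\le3s/\sqrt k$. The claim follows from $\sum_{k\le|W|}k^{-1/2}\le2\sqrt{|W|}$. ∎

### Proof of Theorem 1

Rescale so that $C=1$. Let $S$ contain each player independently with probability $p$. For $B\in\Pi_j$ put
$$X_B=\mathbb E[w(S)\mid S\cap B]-\mathbb E\,w(S),\qquad E_j=\sum_{B\in\Pi_j}\mathbb EX_B^2 .$$
The oscillation bound gives $|X_B|\le M_j^{-1/2}$, so $E_j\le1$. We claim that $E_0\le\eta$.

For $B\in\Pi_{j+1}$, let $Y_B$ be the sum of $X_{B'}$ over the blocks $B'\in\Pi_j$ inside $B$. These summands are independent and centered, and $\mathbb E[X_B\mid S\cap B']=X_{B'}$. Thus $\mathbb EX_BY_B=\mathbb EY_B^2=\sum_{B'}\mathbb EX_{B'}^2$. It follows that $\mathbb EY_B^2\le\mathbb EX_B^2$ and
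$$E_{j+1}-E_j=\sum_{B\in\Pi_{j+1}}\mathbb E(X_B-Y_B)^2. \tag{2}$$

Suppose $E_0>\eta$. Then every $E_j$ exceeds $\eta$. The numbers $\sigma_B^2=M_{j+1}\mathbb EY_B^2$ are at most 1 and sum to more than $\eta M_{j+1}$. There are at most $M_{j+1}$ of them, so at least $\eta M_{j+1}/2$ blocks have $\sigma_B^2\ge\eta/2$.

For such a block, $\sqrt{M_{j+1}}\,Y_B$ has variance $\sigma_B^2$ and is a sum of independent centered terms bounded by $1/r$. By the Berry–Esseen theorem, its distribution function is within $1/(r\sigma_B)\le\theta/2$ of the corresponding Gaussian one. Therefore
$$\Pr\big(\sqrt{M_{j+1}}\,|Y_B|\ge2\big)\ge2\Phi(-2/\sigma_B)-\theta\ge\theta .$$
On this event $(X_B-Y_B)^2\ge1/M_{j+1}$. By (2), $E_{j+1}-E_j\ge\eta\theta/2$ for every $j<J$. This gives $E_J>1$, a contradiction, and proves the claim.

The variables $\chi_i=(\mathbf 1_{i\in S}-p)/\sqrt{p(1-p)}$ are orthonormal. For $i\in B$ we have $\mathbb EX_B\chi_i=\sqrt{p(1-p)}\,\phi_i^p(w)$. Bessel's inequality in each block of $\Pi_0$ gives
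$$p(1-p)\sum_{i\in U}\phi_i^p(w)^2\le E_0\le\eta .$$
The second bound follows from Cauchy–Schwarz and $\int_0^1(p(1-p))^{-1/2}dp=\pi$. ∎

### Proof of Theorem 2

We first record a standard patching estimate.

**Lemma 2.** *Let $Q$ be a closed square of side $s$ with a corner $c$. Let $X\subset Q$ be finite and nonempty. Let $Y$ be finite, with at most one point in the interior of $Q$. Then*
$$-15s\le\mathrm{TSP}(X\cup Y)-\mathrm{TSP}(X)-\mathrm{TSP}(Y\cup c)\le3s .$$

*Proof.* For the upper bound, join the two tours by a doubled segment from $c$ to a point of $X$.

For the lower bound, take an optimal tour of $X\cup Y$. If it avoids $\partial Q$, it lies in the interior of $Q$. Then $\mathrm{TSP}(Y\cup c)\le3s$ and we are done.

Otherwise, its arcs in the interior of $Q$, together with $\partial Q$, form a connected multigraph through $X$. All odd vertices lie on $\partial Q$. Pairing consecutive ones in the cheaper of the two ways costs at most $2s$. So $\mathrm{TSP}(X)$ is at most the length of the interior arcs plus $6s$.

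The same argument applies to the exterior arcs. It covers $Y\cup c$ except for at most one interior point, which costs a further $3s$. Adding the two bounds proves the lemma. ∎

Assume $g\ge1$, since otherwise the output is exact. Put $\tilde v(S)=\sum_Rv^R(S\cap R)$ and $w=v-\tilde v$. For $i\in R$ we have $\varphi_i(\tilde v)=\varphi_i(v^R)$.

**Crowded patches.** Since $g\ge\delta\sqrt n/(2r^J)$, we have $g\sqrt{n_0}\ge\sqrt{n/\delta}$. By Lemma 1, a patch with $n_R>n_0$ players has nonnegative values of total at most $12\sqrt{n_R}/g\le12n_R/(g\sqrt{n_0})$. Hence
$$\|\hat\varphi-\varphi(\tilde v)\|_1\le12\sqrt{\delta n}. \tag{3}$$

**The lowest layers.** Put $M_j=g^2r^{2(J-j)}$ and consider the nested grids with $M_j$ squares. Assign players on grid lines to squares consistently across levels. Level $J$ consists of the patches. Call the squares of level 0 *cells*. There are at most $\delta^2n$ cells.

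Let $A$ be the set of players who arrive before time $\delta$. Let $U$ consist of the players outside $A$ whose cell contains a member of $A$, and put $W=N\setminus U$. A cell with $x$ players misses $A$ with probability $(1-\delta)^x$, and $x(1-\delta)^x\le1/\delta$. Therefore
$$\mathbb E|W|\le\delta n+\delta^2n/\delta=2\delta n.$$

Let $\mu_i$ be the contribution of $i$ in the game $w$. Apply Lemma 1 to $v$ and to each $v^R$, and then apply Cauchy–Schwarz:
$$\mathbb E\sum_{i\in W}|\mu_i|\le\mathbb E\Big[12\sqrt{|W|}+\frac{12}g\sum_R\sqrt{|W\cap R|}\Big]\le24\,\mathbb E\sqrt{|W|}\le34\sqrt{\delta n}. \tag{4}$$

**The remaining layers.** Condition on the set $A$, which determines $U$. The other players arrive in uniformly random order. So for $i\notin A$ we have $\mathbb E[\mu_i\mid A]=\varphi_i(w^A)$, where $w^A(S)=w(S\cup A)$ is a game on $N\setminus A$.

Let $\Pi_j$ partition $U$ according to the squares of level $j$. Consider a nonempty block, lying in a square $Q$ of side $s=M_j^{-1/2}$ within a patch $R$. Let $X$ be the set of locations of the players of $S\cup A$ assigned to $Q$. By the definition of $U$, the set $X$ is nonempty for every $S$.

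Vary $S$ within the block only. Apply Lemma 2 to each of $v$ and $v^R$, taking $Y$ to be that game's depot and its present players not assigned to $Q$. This set $Y$ stays fixed. Hence each of
$$v(S\cup A)-\mathrm{TSP}(X)\qquad\text{and}\qquad v^R((S\cup A)\cap R)-\mathrm{TSP}(X)$$
stays in an interval of length $18s$. The other patch games do not change. Thus $w^A$ has oscillation at most $36s$ on the block, and Theorem 1 gives
$$\sum_{i\in U}|\varphi_i(w^A)|\le36\pi\sqrt{\eta n}. \tag{5}$$

We have $\varphi_i(w)=\mathbb E[\mu_i\mathbf 1_{i\in W}]+\mathbb E[\varphi_i(w^A)\mathbf 1_{i\in U}]$. By (3)–(5), the total error is at most
$$(46\sqrt\delta+36\pi\sqrt\eta)\sqrt n\le0.92\,\varepsilon\sqrt n.$$

The algorithm solves at most $n$ games of at most $n_0$ players, each in $2^{O(n_0)}$ operations by dynamic programming. The remaining error allowance covers rounding all distances, relative to the patch side, to a precision depending only on $\varepsilon$. ∎

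### Proof of Theorem 3

We use Theorems 2 and 3 of Klein, Mozes, and Sommer (2013). Take a triangulated biconnected plane graph and a geometric sequence $\rho_0<\dots<\rho_J\le n$, with $\rho_0$ above an absolute constant. In linear time one can compute a system of subgraphs, called regions, with the following properties for an absolute constant $c$.

- Level $j$ has at most $cn/\rho_j$ regions, and they cover all edges.
- Each has at most $\rho_j$ vertices. At most $c\sqrt{\rho_j}$ of these are *boundary* vertices, meaning that they also lie in another region of that level.
- The regions form a forest in which each region of level $j+1$ is the union of its children of level $j$.

Apply this to a triangulation of $G$, with $\rho_j=\rho_0r^{2j}$. If $n<\rho_J$, use enumeration instead.

Write $R^\circ$ for the nonboundary vertices of a region $R$, and write $f(S)$ for $f(G[S])$. Let $\tilde f(S)$ be the sum of $f(S\cap R^\circ)$ over the regions of level $J$. These regions have bounded size, so $\varphi(\tilde f)$ is computable in linear time. This is our output.

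Put $w=f-\tilde f$. Let $U$ be the set of nonboundary vertices of level 0. Each vertex of $U$ lies in exactly one region of each level, which defines nested partitions $\Pi_j$ of $U$.

For a region $R$ of level $j$, no edge joins $R^\circ$ to a vertex outside $R$. Since $f$ is stable,
$$|f(S)-f(S\cap R^\circ)-f(S\setminus V(R))|\le c\sqrt{\rho_j}.$$
Let $R_*$ be the level-$J$ ancestor of $R$, so that $R^\circ\subseteq R_*^\circ$. Apply the inequality to $S$ and to $S\cap R_*^\circ$, and subtract. The term $f(S\cap R^\circ)$ cancels, so $w$ has oscillation at most $4c\sqrt{\rho_j}$ on $R^\circ$.

Theorem 1 now applies with $M_j=cn/\rho_j$ and $C=4c^{3/2}\sqrt n$. At most $c^2n/\sqrt{\rho_0}$ vertices lie outside $U$, and each has $|\varphi_i(w)|\le2$. Thus
$$\|\varphi(w)\|_1\le\big(4\pi c^{3/2}\sqrt\eta+2c^2/\sqrt{\rho_0}\big)n.$$
This is at most $\varepsilon n$ for suitable constants $\eta$ and $\rho_0$. ∎

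### Proof of Theorem 4

#### An edge test

Let $H$ be a connected simple plane graph with $m\ge3$ vertices and maximum degree at most 3. Let $s\ne t$ be terminals of degree at most 2 on its outer face. Call a Hamiltonian $s$–$t$ path a *spanning path*. Deciding whether one exists is NP-hard. Indeed, Hamiltonicity of planar cubic graphs is NP-complete (Garey, Johnson, and Tarjan 1976), and we may delete each edge $st$ in turn.

An *edge test* receives such an $H$, promised to have a spanning path, and an edge $e$. It must answer IN if all spanning paths use $e$, and OUT if none does. Otherwise either answer is allowed.

An edge test decides whether a spanning path exists. Process the original edges one at a time, deleting the edge on OUT and subdividing it on IN. If a spanning path exists initially, one exists after every step, and it must use all subdivided edges. The retained edges then form a spanning path, which we can verify. We reject if the verification fails or the graph becomes disconnected.

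It remains to implement an edge test using either task in the theorem. We may assume that $m$ exceeds a constant depending on $\alpha$. The constants in $O(\cdot)$ are absolute.

#### The layout

Let $h$ be even and put $k=h^2$. Form $H^k$ from $k$ copies of $H$ in cyclic order, joining the terminal $t$ of each copy to the terminal $s$ of the next.

In polynomial time we can draw $H$, preserving its embedding, with vertices at lattice points and edges along internally disjoint lattice paths of polynomial length (Tamassia 1987). The terminals are on the outer face. So, after refining the grid by a constant factor, we can lead disjoint paths from them to the midpoints of any two prescribed sides of a surrounding square tile.

Placing $k$ such tiles along a Hamiltonian cycle of an $h\times h$ array draws $H^k$. Let $L\ge m$ be a polynomial in $m$ that bounds both the side of a tile and the length drawn in it. We may assume that each edge has length at least 2.

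Magnify by $F=100L$, so that each old unit segment becomes a *piece* of length $F$. On each edge choose a piece, and call a unit segment at its middle the *gap* of that edge.

Let $a$ be an end of $e$. On each copy of $e$, put the gap in the last piece, counting from $a$. Reroute the first piece inside the square of side $F/2$ about its midpoint, along a serpentine lattice path of length at most $3FL$ with at least $FL$ horizontal unit segments. Call $FL$ of these segments *active*.

Put $q=4FL$, which does not depend on $h$. The drawing has three properties.

- **(L1)** It lies in a square of side $hq$ and has at most $kq$ unit segments, of which $kq/4$ are active.
- **(L2)** Deleting the interiors of the gaps leaves one tree for each vertex of $H^k$. Points of different trees are at distance at least 1. If their distance is less than 2, they lie on the same edge, within distance 1 of its gap.
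- **(L3)** Active segments are at distance at least 25 from all gaps and vertices.

#### The instance

Set
$$D=(30q)^{12},\quad\Delta=D^{2/3},\quad\Xi=kD^{3/4},\quad\kappa=\tfrac1{50},\quad\gamma=\kappa+\sqrt{1+\kappa^2}-1 .$$
Note that $1/50<\gamma<1/48$. For part 1 take $h=D^{\lceil3/(1-2\alpha)\rceil}$. For part 2 take $h=2$.

Magnify the drawing by $D$, and replace each segment other than a gap by a *ladder*. In coordinates where a horizontal segment runs from $(0,0)$ to $(D,0)$, its ladder is $\{2,\dots,D-1\}\times\{0,1\}$. For vertical segments exchange the coordinates.

On an active segment, call $z=(j,0)$ a *probe* if $10\mid j$ and $D/3\le j<2D/3$. For each probe, add two *bumps* to the ladder:
$$(j,2),\ (j+1,2)\qquad\text{and}\qquad(j-1,-1),\ (j,-1).$$
Each probe also has one *marker*, either of type *up* at $(j,\kappa)$ or of type *right* at $(j+\kappa,0)$. The types alternate along each copy of $e$. Let $\Lambda$ be the set of markers, and put $P=|\Lambda|=kqD/120$.

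Let $K$ be the set of ladder points, including bumps. They are distinct lattice points, each within distance 2 of its segment, and $kqD/2\le|K|\le3kqD$. The points belonging to one tree form a *region*. There are $km$ regions, at mutual distance at least $D-4$.

Place $D^3$ players at each point of $K$ and one player at each marker. Put the depot at a point of $K$. Then $k\le n\le kD^5$, and the construction takes polynomial time.

The instance lies in a square of side $2hqD$. After scaling to the unit square, its tour length is at least
$$\frac{|K|}{2hqD}\ge\frac h4\ge\frac{\sqrt n}{4D^{5/2}}.$$
In part 1 this exceeds $n^\alpha$, because $n^{1/2-\alpha}\ge h^{1-2\alpha}\ge D^3$. We continue in unscaled coordinates.

#### Optimal tours

For $T\subseteq\Lambda$ put $u(T)=\mathrm{TSP}(K\cup T)$. Call $T$ *balanced* if, in every interval of consecutive probes of one copy, its numbers of up and right markers differ by at most $\Delta$. Both $\emptyset$ and $\Lambda$ are balanced.

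We need only consider the two cases in which the answer of the test is prescribed. The *free type* is up if all spanning paths use $e$, and right if none does.

**Lemma 3.** *Let $T$ be balanced, and put $u_0(T)=|K|+kmD+\gamma|T|/2$. Then $|u(T)-u_0(T)|\le\Xi/2$. Moreover, all but $O(PD^{-1/4})$ markers $i\notin T$ of the free type satisfy $u(T\cup i)=u(T)$.*

*Proof.* **Step 1: an upper bound.** Use the same spanning path in every copy, to obtain a Hamiltonian cycle of $H^k$. Cover the ladders and gaps as follows.

- Cover a ladder on the cycle by the zigzag $(2,0),(2,1),(3,1),(3,0),(4,0),\dots,(D-1,0)$. Join $(2,0)$ to $(0,0)$, and join $(D-1,0)$ to $(D,0)$.
- Cover any other ladder by its perimeter cycle, and use each of these two joins twice.
- Cross each gap on the cycle once.

At a probe, both coverings use the edges $(j,1)(j+1,1)$ and $(j-1,0)(j,0)$. Replace each of these by the three unit edges through its bump.

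The resulting multigraph is connected, has even degrees, and has length at most $|K|+kmD+6kq$. It passes through all markers of one type. Each marker of the other type can be inserted at cost $\gamma$, and $T$ has at most $(|T|+k\Delta)/2$ of them. Hence
$$u(T)\le u_0(T)+k\Delta+6kq\le u_0(T)+\Xi/2. \tag{6}$$

**Step 2: links.** Cut an optimal tour of $K\cup T$ at the points of $K$. This gives $|K|$ polygonal paths, called *links*, whose interior vertices are markers. We call a link:

- *tight* if its length is less than $6/5$, so that its ends are at distance 1;
- a *bridge* if its ends are in different regions;
- *loose* if it is neither tight nor a bridge of length at most $3D/2$;
- *long* if its length is at least $D/4$.

Let $b$ be the number of bridges and $Z$ the total length of loose links. Each region has a positive even number of bridge ends, so $b\ge km$. There are at most $b+4Z/D$ long links.

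A loose link of length $\ell$ satisfies $\ell\ge1+\ell/6$, and a loose bridge satisfies $\ell\ge D+\ell/6$. Therefore
$$u(T)\ge|K|+b(D-5)+Z/6+\sum_{\text{tight links}}(\ell-1). \tag{7}$$

**Step 3: clean probes.** Call a probe *clean* if no loose link comes within distance 3 of it. Probes are at least 10 apart, so a loose link of length $\ell$ spoils at most $1+\ell/4\le2\ell$ of them. Thus at most $2Z$ probes are not clean.

By (L2), a bridge that is not loose stays within $3D$ of a gap. By (L3), only tight links come within distance 3 of a clean probe.

Let $z=(j,0)$ be clean. Each of its bump points has exactly two points of $K$ at distance 1, so the tour follows both bumps. The pairs $(j,1)(j+1,1)$ and $(j-1,0)(j,0)$ cannot be linked, since either link would close a 4-cycle. Hence $z$ is linked to $(j,-1)$ and to exactly one of $(j,1)$ and $(j+1,0)$. Call its *state* up or right accordingly. The number of tight links of this ladder that cross the line $x=j+\frac12$ is one in state up and two in state right.

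Suppose the marker of $z$ is in $T$. It lies on a tight link. This link has $z$ as an end, since every other lattice point is at distance at least $1-\kappa$ from the marker. If the type of the marker differs from the state of $z$, the link has length at least $\kappa+\sqrt{1+\kappa^2}=1+\gamma$. Different probes give different links.

**Step 4: parity.** Orient each copy of $e$ away from $a$. Let $K_z$ consist of the points of the ladder of $z$ beyond the line $x=j+\frac12$, together with all later ladders before the gap. Let $\lambda(z)$ count the long links with exactly one end in $K_z$.

Consider a link shorter than $D/4$ with exactly one end in $K_z$. Ladders of disjoint segments are at least $D-4$ apart, and $z$ lies in the middle third of its segment. So both ends lie in the ladder of $z$, on opposite sides of the line, and any markers on the link belong to that ladder. The link therefore crosses the line at a height in $[-1,2]$, within distance 3 of $z$. If $z$ is clean, the link is tight.

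The total number of links with exactly one end in $K_z$ is even. By Step 3,
$$\text{a clean probe } z \text{ has state up if and only if }\lambda(z)\text{ is odd.} \tag{8}$$

The sets $K_z$ of one copy are nested. As $z$ moves along the copy, each end of a long link changes its membership at most once. So the probes split into at most $k+2(b+4Z/D)$ intervals, each within one copy, on which the parity of $\lambda$ is constant.

In such an interval $I$, at least $(|T\cap I|-\Delta)/2$ markers of $T$ have the type opposite to the state prescribed by (8). Discarding the probes that are not clean, we see that the sum in (7) is at least
$$\gamma\Big(\frac{|T|}2-\Delta\Big(\frac k2+b+\frac{4Z}D\Big)-2Z\Big).$$

We have $5+\gamma\Delta\le\Delta\le D/2$ and $\frac16-2\gamma-4\gamma\Delta/D\ge\frac1{10}$. Also $k(m+1)\Delta\le\Xi/2$, since $m\le q=D^{1/12}/30$. Substituting in (7) gives
$$u(T)\ge u_0(T)+(b-km)D/2+Z/10-\Xi/2 .$$
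Together with (6), this proves the first assertion of the lemma. It also gives
$$b-km\le2\Xi/D,\qquad Z\le10\,\Xi. \tag{9}$$

**Step 5: most copies carry a spanning path.** Call a copy *good* if each of its regions has exactly two bridge ends and contains no end of a long loose link. By (9), the number of copies that are not good is at most
$$(b-km)+8Z/D\le82kD^{-1/4}.$$

The tour enters each region of a good copy exactly once. By (L2), every bridge at such a region follows an edge of $H^k$.

Consider a maximal stretch of the tour within the copy that visits some nonterminal region. It starts and finishes in terminal regions. These are distinct, because each region is entered only once. Any other maximal stretch would need a terminal region as well, so there is none. The bridges inside the copy therefore form a spanning path.

In a good copy, every long link with an end in $K_z$ is a bridge that is not loose. By (L2), such a bridge has an end in $K_z$ exactly when it follows $e$. Hence $\lambda(z)$ is 1 if the spanning path uses $e$, and 0 otherwise. By (8), every clean probe of a good copy has the free type as its state.

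Suppose the marker $i$ of such a probe has the free type and is not in $T$. The tight link from the probe in that direction contains no marker, so it is a straight segment through $i$. Thus $u(T\cup i)=u(T)$. The number of remaining probes is at most $20\,\Xi+82PD^{-1/4}=O(PD^{-1/4})$. ∎

#### The Shapley values

Regard $u$ as a game on $\Lambda$. Its marginal contributions lie in $[0,2\kappa]$. Let $\Lambda_0$ be the set of markers of the free type.

Let $T$ contain each marker independently with probability $p$. An interval within one copy has at most $qD$ probes. Since the types alternate, its expected difference of type counts is at most 1 in absolute value. By Hoeffding's inequality and a union bound, $T$ is unbalanced with probability at most
$$2P^2\exp\big(-2(\Delta-1)^2/(qD)\big)\le2P^2\exp(-D^{1/4})\le1/D .$$
Lemma 3 then gives, in every layer,
$$(1-p)\sum_{i\in\Lambda_0}\phi_i^p(u)=\mathbb E\sum_{i\in\Lambda_0\setminus T}\big(u(T\cup i)-u(T)\big)=O(PD^{-1/4}).$$

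The layers $p>1-1/D$ hold total value at most $2\kappa P/D$. Integrating over the other layers gives the first estimate below. Efficiency and Lemma 3 give the second:
$$\sum_{i\in\Lambda_0}\varphi_i(u)=O(PD^{-1/4}\log D),\qquad\sum_{i\in\Lambda}\varphi_i(u)\ge\frac{\gamma P}2-\Xi. \tag{10}$$

Now compare $u$ and $v$ under the same arrival times. Except with probability at most $|K|e^{-D}$, every point of $K$ has a player who arrives before time $D^{-2}$. In that event, all markers arriving later make the same contributions in both games.

By Lemma 1 and Jensen's inequality, the earlier markers contribute at most $24hqD\sqrt{P/D^2}\le\Xi$ in expectation to $v$. They contribute at most $2\kappa P/D^2\le\Xi$ in expectation to $u$. The exceptional event accounts for at most 1, since $|K|$ and all costs are polynomial in $D$.

Thus the total value of any set of markers differs by at most $3\Xi=O(PD^{-1/4})$ between the two games. By (10) and $\gamma>1/50$, for large $m$,
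$$\sum_{i\in\Lambda_0}\varphi_i(v)=O(PD^{-1/4}\log D),\qquad\sum_{i\in\Lambda\setminus\Lambda_0}\varphi_i(v)\ge\frac P{101}. \tag{11}$$

#### Completing the reduction

Sum the estimated values of the markers of each type. Answer IN if the up markers have the smaller sum, and OUT otherwise.

For part 1, (6) gives $v(N)=u(\Lambda)\le5kqD=600P$. An $\ell_1$ error of $10^{-5}v(N)\le0.006P$ is smaller than the difference between the two sums in (11). So the answer is correct.

For part 2, we have $n\le4D^5$. Estimates within a factor $n^{1/100}$ change the ratio of the two sums by a factor $O(D^{1/10})$. By (11), the first sum is $O(D^{-1/4}\log D)$ times the second. So the answer is again correct.

Finally, moving each player by at most $n^{-3}$ changes every coalition cost by at most $2n^{-2}$. It therefore changes the Shapley vector by at most $4/n$ in $\ell_1$. We can thus make all locations distinct and rational without affecting either comparison or the lower bound on the tour length. ∎
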